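# Entropic Optimal Transport Two-Sample Testing with Three Reference Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneity test of Ma, Liu and Zhuang (2026) compares the entropic optimal transport (EOT) maps that send the uniform law on the unit ball to two samples. In computation, that law is replaced by $N$ random points. This paper asks how large $N$ must be. For compactly supported distributions and fixed regularization, we prove that three points distinguish any given pair of distributions almost surely, in every dimension, and that two points do not. The bootstrap test has asymptotically exact size for every sequence $N=N_n$, and three points give nontrivial power against root-$n$ local alternatives in every direction. Letting $N$ grow makes the worst case worse. The uniform separation rate in Wasserstein distance has exact order $1/\log n$ for each fixed $N\ge3$, is strictly slower whenever $N\to\infty$, and has exact order $\log\log(N\wedge n)/\log n$ for $(\log n)^{2d+1}\le N\le\infty$. Over a class of analytic densities, the rate is polynomial for fixed $N\ge3$ and slower than every power of $n$ when $N\to\infty$.

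## 1 Introduction

### 1.1 Literature review on finite references in two-sample testing

Given independent samples of sizes $n$ and $m$ from laws $P$ and $Q$ on $\mathbb R^d$, we wish to test
$$H_0:P=Q\qquad\text{against}\qquad H_1:P\ne Q.$$
Ma, Liu and Zhuang (2026) represent each law by its EOT map from the uniform distribution $\mathrm U_d$ on the unit ball. They prove that this map determines the law, and they calibrate the resulting test using the limit theory of Goldfeld et al. (2024).

Their algorithm solves the transport problems from $N$ points sampled from $\mathrm U_d$, with default $N=n$, whereas their theorems concern $N=\infty$. In their simulations, raising $N$ from 50 to 800 brings no systematic gain in power.

Finite random designs are familiar in kernel testing. Chwialkowski et al. (2015) observed that two distinct analytic mean embeddings differ almost surely at a single random location. Choi and Kim (2024) showed that tests with a fixed number of random Fourier features can be inconsistent. In both cases a fixed function is evaluated at random points. An EOT map, in contrast, is recomputed from the reference points and is nonlinear in the target. Analyticity then gives only a zero–one law, and either outcome can occur.

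A related identification result is due to Liu and Pagès (2020): the two-point quadratic quantization error function determines a distribution. There the masses of the two points are optimized, while here they are prescribed.

Stability results for EOT maps bound their difference from above (Carlier, Chizat and Laborde, 2024; Divol, Niles-Weed and Pooladian, 2024; Kato and Wang, 2026). Gonzalez and Mena (2026) give estimation rates when one marginal is finitely supported. Testing requires bounds from below, and we know of none for a finite reference.

### 1.2 Our contributions

- We prove that three is the exact number of random reference points needed for identifiability. We also bound the three-point discrepancy above and below by powers of a moment distance.
- We prove bootstrap validity for every sequence $N_n$, consistency whenever $N_n\ge3$, and nontrivial local power for each fixed $N\ge3$.
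- We obtain the following uniform separation rates. In particular, three points have a strictly better rate than the continuous reference they are meant to approximate.

| Reference points | Rate in $W_1$ | Rate over analytic densities |
|---|---|---|
| $N\ge3$ fixed | $\asymp 1/\log n$ | $O(n^{-c})$ |
| any $N\to\infty$ | $\gtrsim\log\log(N\wedge n)/\log n$ | $n^{-o(1)}$ |
| $(\log n)^{2d+1}\le N\le\infty$ | $\asymp\log\log(N\wedge n)/\log n$ | $n^{-o(1)}$ |

### 1.3 The argument at a glance

Informally, the test sees $Q-P$ through the functions $x\mapsto e^{u\cdot x}/Z(x)$, where $Z$ is the Laplace transform of a reweighted reference. Its sensitivity to high moments is governed by the complex zeros of $Z$.

With two points, a symmetry of these zeros hides the sign of the odd central moments. With three, the configuration can be continued analytically to one with a single dominant zero, and all moments can be recovered. As $N$ grows, $Z$ becomes predictable. An alternative can then cancel the poles of $1/Z$ in advance, which makes it much harder to detect.

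Section 2 sets up the transport problem. Section 3 treats identifiability, Section 4 the asymptotic theory, and Section 5 the limits of the results. All proofs are in the appendices.

## 2 Entropic optimal transport from a finite reference

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P(A)$ denote the probability measures on $A$. For $\mu\in\mathcal P(\mathbb B)$, the EOT coupling of $\mu$ and $P$ minimizes
$$\int\tfrac12|u-x|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes P).$$
The EOT map is $T_{\mu,P}(u)=\mathbb E_\pi[X\mid U=u]$. The following assumptions hold throughout.

**Assumption 2.1 (Compact support).** All target laws are supported in a fixed ball $\mathcal X=R\mathbb B$.

**Assumption 2.2 (Fixed regularization).** The parameter $\varepsilon>0$ is constant.

Replacing $X$ by $X/\varepsilon$ reduces the problem to $\varepsilon=1$ and divides all maps by $\varepsilon$. We therefore take $\varepsilon=1$. The coupling then has density $e^{u\cdot x-f(u)-g(x)}$ with respect to $\mu\otimes P$, where $(f,g)=(f_{\mu,P},g_{\mu,P})$ is the unique solution on $\mathbb R^d$ of the Schrödinger system
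$$e^{f(u)}=\int e^{u\cdot x-g(x)}dP(x),\qquad e^{g(x)}=\int e^{u\cdot x-f(u)}d\mu(u),\qquad g(0)=0. \tag{1}$$
We have $T_{\mu,P}=\nabla f_{\mu,P}$. The function $Z_{\mu,P}=e^{g_{\mu,P}}$ is the Laplace transform of the probability measure $e^{-f}\mu$. In particular, $e^{-R}\le Z_{\mu,P}\le e^R$ on $\mathcal X$.

**Sampled reference.** Let $U_1,U_2,\dots$ be i.i.d. with law $\mathrm U_d$, independent of the data. Put
$$\mu_N=\frac1N\sum_{i=1}^N\delta_{U_i},\qquad \mu_\infty=\mathrm U_d.$$

Positive constants $c,C$ may change from line to line. They depend on $d$ and $R$, and in statements about the test also on its fixed parameters. They do not depend on $N,P,Q$ unless this is stated.

## 3 Two-sample testing with a finite reference

**Population discrepancy.** Define
$$\mathcal D_\mu(P,Q)=\int|T_{\mu,P}-T_{\mu,Q}|^2\,d\mu,\qquad \mathcal D_N=\mathcal D_{\mu_N}.$$
For finite $N$, this is a random variable.

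**Theorem 3.1 (Three points are necessary and sufficient).**

(a) If $N\le2$ and $Q$ is the reflection of $P$ through its mean, then $\mathcal D_N(P,Q)=0$ for all positions of the reference points.

(b) If $3\le N<\infty$ and $P\ne Q$, then $\mathcal D_N(P,Q)>0$ almost surely.

To quantify part (b), we use the moment distance
$$\mathsf M(P,Q)=\sup_{k\ge1}\ \sup_{|\theta|=1}\ (2R)^{-k}\left|\int(\theta\cdot x)^k\,d(Q-P)(x)\right|.$$
It is a metric on $\mathcal P(\mathcal X)$, bounded by one.

**Theorem 3.2 (Quantitative identifiability).** Every $\mu\in\mathcal P(\mathbb B)$ satisfies $\mathcal D_\mu\le C\,\mathsf M^c$. Conversely, for $3\le N<\infty$ and $\beta\in(0,1)$,
$$\mathbb P\Big\{\mathcal D_N(P,Q)\ge\big(c\,\mathsf M(P,Q)\big)^{C\log(N/\beta)}\Big\}\ge1-\beta .$$

**Remark 3.3 (Randomness and regularization are both needed).** Fix $u_1,\dots,u_N$ and a law $P$ with infinite support. Choose a small bounded $h\ne0$ orthogonal in $L^2(P)$ to the functions $e^{u_i\cdot x}/Z(x)$ and $xe^{u_i\cdot x}/Z(x)$. By (1), $(1+h)P$ is a probability measure with the same map as $P$ at every $u_i$. Thus no single configuration separates all pairs.

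Without regularization, no finite $N$ suffices even with random points. For $d=1$, the barycentric map then records only the means of the $N$ quantile blocks of $P$.

**Empirical test statistic.** The test is that of Ma, Liu and Zhuang (2026, Algorithm 1), with exact bootstrap quantiles. Let $P_n,Q_m$ be the empirical measures, and put
$$\mathcal T=r_{n,m}\,\mathcal D_N(P_n,Q_m),\qquad r_{n,m}=\frac{nm}{n+m}.$$
Take i.i.d. nonnegative multipliers $\xi_i$ with mean one, variance one and a finite moment of some order above two. Set $P_n^*=\sum_i\xi_i\delta_{X_i}/\sum_i\xi_i$, or $P_n^*=P_n$ if the denominator vanishes. Define $Q_m^*$ with independent multipliers, and let
$$\mathcal T^*=r_{n,m}\int\big|(T_{\mu_N,P_n^*}-T_{\mu_N,P_n})-(T_{\mu_N,Q_m^*}-T_{\mu_N,Q_m})\big|^2d\mu_N .$$
The test rejects when $\mathcal T$ exceeds the conditional $(1-\alpha)$-quantile of $\mathcal T^*$. We write $\Pi_{n,N}(P,Q)$ for its rejection probability, taken over both the data and the reference points.

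## 4 Asymptotic theory of the finite-reference test

**Assumption 4.1 (Sample-size balance).** We have $m=m_n$ and $n/(n+m)\to\lambda\in(0,1)$.

### 4.1 Size and consistency

**Theorem 4.2 (Bootstrap validity for every reference size).** Let $N=N_n\in\{1,2,\dots,\infty\}$ be any sequence.

(a) Suppose that $P^{(n)}\to P$ and $Q^{(n)}\to Q$ weakly, that $P$ is not a Dirac measure, and that $n\mathcal D_N(P^{(n)},Q^{(n)})\to0$ in probability. Then $\Pi_{n,N}(P^{(n)},Q^{(n)})\to\alpha$. In particular, $\Pi_{n,N}(P,P)\to\alpha$.

(b) If $N_n\ge3$ and $P\ne Q$, then $\Pi_{n,N}(P,Q)\to1$.

By part (a) and Theorem 3.1(a), a test with one or two points has limiting power $\alpha$ against an asymmetric law and its reflection.

### 4.2 Local alternatives

Let $h_P,h_Q$ be bounded and centered under a law $P$. Consider
$$P^{(n)}=(1+h_P/\sqrt{r_{n,m}})P,\qquad Q^{(n)}=(1+h_Q/\sqrt{r_{n,m}})P.$$

**Theorem 4.3 (Local power).** Fix $3\le N<\infty$. If $h_P\ne h_Q$ in $L^2(P)$, then $\lim_n\Pi_{n,N}(P^{(n)},Q^{(n)})>\alpha$.

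### 4.3 Uniform separation rates

Fix $\beta\in(0,1-\alpha)$, and let $W_1$ be the 1-Wasserstein distance. The separation rate of the test is
$$\rho_{n,N}=\sup\{W_1(P,Q):P,Q\in\mathcal P(\mathcal X),\ \Pi_{n,N}(P,Q)<1-\beta\}.$$
Write $\bar N=\min(N,n)$.

**Theorem 4.4 (Separation rates).** The following bounds hold for all large $n$, uniformly in $N$.

(a) If $3\le N\le\infty$, then $\rho_{n,N}\ge c\,\log\log\bar N/\log n$.

(b) If $3\le N<\infty$, then $\rho_{n,N}\le C\log N/\log n$.

(c) If $(\log n)^{2d+1}\le N\le\infty$, then $\rho_{n,N}\le C\log\log\bar N/\log n$.

In particular,
$$\rho_{n,3}\asymp\frac1{\log n},\qquad \rho_{n,n}\asymp\rho_{n,\infty}\asymp\frac{\log\log n}{\log n}.$$

The difference is larger for smooth alternatives. Let $P_0$ be uniform on $[-R',R']^d$, where $R'=R/\sqrt d$. Let $\mathcal F$ consist of the laws whose $P_0$-density extends to a holomorphic function bounded by 2 on $\{x\in\mathbb C^d:\operatorname{dist}(x,\mathcal X)<1\}$. Define $\rho^{\mathcal F}_{n,N}$ as above, with $P,Q\in\mathcal F$ and total variation in place of $W_1$.

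**Corollary 4.5 (Analytic densities).** For fixed $3\le N<\infty$ there is $c_N>0$ such that $\rho^{\mathcal F}_{n,N}=O(n^{-c_N})$. If $N_n\to\infty$, however slowly, or if $N=\infty$, then $\rho^{\mathcal F}_{n,N}=n^{-o(1)}$.

## 5 Conclusion and discussion

The EOT-map test does not need an accurate discretization of its reference. Three random points give a consistent test whose Sinkhorn iterations cost $O(n+m)$ operations each, and no larger reference has a better order of separation in $W_1$.

These are worst-case asymptotic statements about this test, with the alternative fixed before the points are drawn. They do not claim minimax optimality among all tests, or that $N=3$ is more powerful at practical sample sizes. We have not found the exact rate when $N\to\infty$ with $N<(\log n)^{2d+1}$. In that range, Theorem 4.4 places it between $\log\log N/\log n$ and $\log N/\log n$.

## Appendix A: Proofs of the main results

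Throughout, $\Gamma=Q-P$. For $\mathbf u=(u_1,\dots,u_N)$, we write $\mu_{\mathbf u}=N^{-1}\sum_i\delta_{u_i}$.

### A.1 Auxiliary results

Let
$$\Omega_1=\{u\in\mathbb C^d:\operatorname{dist}(u,\mathbb B)<1/R\},\qquad \Omega_2=\{x\in\mathbb C^d:\operatorname{dist}(x,\mathcal X)<1\}.$$
Let $\mathcal A_i$ be the Banach algebra of bounded holomorphic functions on $\Omega_i$. We regard sources as elements of $\mathcal A_1^*$ and targets as elements of $\mathcal A_2^*$, and denote both dual norms by $\|\cdot\|_*$.

**Lemma A.1 (Holomorphic dependence).** For some $r_0>0$, the map $(\mu,P)\mapsto(f_{\mu,P},g_{\mu,P})\in\mathcal A_1\times\mathcal A_2$ extends holomorphically to the $r_0$-neighborhood of $\mathcal P(\mathbb B)\times\mathcal P(\mathcal X)$ in $\mathcal A_1^*\times\mathcal A_2^*$. The extension and its first two derivatives are bounded.

The proof is in Appendix B. In particular, the potentials and the map are Lipschitz in $(\mu,P)$.

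The map $u\mapsto\delta_u\in\mathcal A_1^*$ is holomorphic and Lipschitz near $\mathbb B$. Hence the potentials of a source $\sum_iw_i\delta_{u_i}$ are bounded holomorphic functions of its atoms, as long as every $u_i\in\mathbb C^d$ is within some $r_1>0$ of $\mathbb B$. The same holds for $\mathcal D_\mu$, with $|z|^2$ continued as $z\cdot z$. Neither $r_1$ nor the bounds depend on the number of atoms, their weights or the targets.

Let $\mathcal H$ be the dual of the Sobolev space $H^s$ on the relevant ball, with integer $s>d/2$. Then $x\mapsto\delta_x$ is continuous into this Hilbert space, and $\|\cdot\|_*\le C\|\cdot\|_{\mathcal H}$. By independence,
$$\mathbb E\|P_n-P\|_{\mathcal H}^2\le C/n,\qquad \mathbb E\|\mu_N-\mathrm U_d\|_{\mathcal H}^2\le C/N. \tag{2}$$

We use four classical facts about polynomials of degree at most $k$ (Kellogg, 1928; Siciak, 1962; DeVore and Lorentz, 1993).

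- **(P1)** If $|p|\le1$ on a fixed real ball, then the absolute values of its coefficients sum to at most $C^k$, and $|\nabla p|\le Ck^2$ on the ball.
- **(P2)** A holomorphic function bounded by one on a fixed complex neighborhood of a real ball is within $Ce^{-ck}$ of such a polynomial on the ball.
- **(P3)** A 1-Lipschitz function on a fixed real ball is within $C/k$ of such a polynomial.
- **(P4)** If $|p|\le1$ on a subset of $[0,1]$ of measure $\omega$, then $|p|\le(4/\omega)^k$ on $[0,1]$.

Applying (P1) to $\theta\mapsto\int(\theta\cdot x)^kd\Gamma$ bounds every moment of $\Gamma$ of order $k$ by $C^k\mathsf M$. The usual moment-matching argument, as in Kong and Valiant (2017), now follows from (P1)–(P3):
$$W_1(P,Q)\le C/k+C^k\mathsf M,\qquad \|\Gamma\|_*\le Ce^{-ck}+C^k\mathsf M.$$
Optimizing over $k$ gives
$$\mathsf M\ge e^{-C/W_1(P,Q)},\qquad \|\Gamma\|_*\le C\,\mathsf M^c. \tag{3}$$

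**Lemma A.2 (A linear proxy for the map difference).** Put
$$\Lambda_\mu(v)=\int e^{v\cdot x}Z_{\mu,P}(x)^{-1}d\Gamma(x).$$
Then
$$c\sup_{\mathbb B}|\Lambda_\mu|\le\sup_{\mathbb B}|T_{\mu,P}-T_{\mu,Q}|\le C\|\Lambda_\mu\|_{C^1(\mathbb B)}.$$

*Proof.* Omit $\mu$ from the subscripts of the potentials, and define
$$e^{\tilde f(v)}=\int e^{v\cdot x-g_P(x)}dQ(x)=e^{f_P(v)}+\Lambda_\mu(v).$$
The functions $\tilde f$ and $f_P$ are uniformly bounded in $C^1(\mathbb B)$.

Let $\eta=\sup_{\mathbb B}|\nabla f_P-\nabla f_Q|$. Both $e^{-f_P}$ and $e^{-f_Q}$ have $\mu$-integral one, so $f_P-f_Q$ vanishes somewhere in $\mathbb B$. Hence $|f_P-f_Q|\le2\eta$ on $\mathbb B$. By (1), $|g_P-g_Q|\le2\eta$ and $|\tilde f-f_Q|\le2\eta$. This proves the first inequality.

For the second, we use the fact that a Sinkhorn half-step is exact for a modified marginal, as in Pooladian and Niles-Weed (2021). The measure $\tilde\mu=e^{\tilde f-f_P}\mu$ has mass one, and $(\tilde f,g_P)$ solves (1) for $(\tilde\mu,Q)$. By Lemma A.1,
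$$\sup_{\mathbb B}|\nabla\tilde f-T_{\mu,Q}|\le C\|\tilde\mu-\mu\|_*\le C\sup_{\mathbb B}|\Lambda_\mu|.$$
Finally, $|\nabla\tilde f-\nabla f_P|\le C\|\Lambda_\mu\|_{C^1(\mathbb B)}$ on $\mathbb B$. ∎

The next lemma records the two-constants theorem and the ray argument of Brudnyi and Ganzburg (1973).

**Lemma A.3 (Propagation of smallness).**

(a) Let $\phi$ be holomorphic with $|\phi|\le1$ on the $r$-neighborhood $D\subset\mathbb C$ of $[0,1]$. Suppose that $|\phi|\le\delta\le1$ on a set $E\subset[0,1]$ of measure at least $\omega$. Then $|\phi|\le\delta^{c_r/\log(2/\omega)}$ on the $r/2$-neighborhood of $[0,1]$.

(b) Let $E$ have relative volume at least $\omega$ in a convex body $\mathcal C\subset\mathbb R^M$. Then every point of $\mathcal C$ is an endpoint of a segment in $\mathcal C$ on which $E$ has relative length at least $\omega/M$.

*Proof.* (a) We may take $E$ closed. Let $G$ be the Green function of $D$, and put $V(z)=|E|^{-1}\int_EG(z,y)\,dy$. Since $G(z,y)\le\log(\operatorname{diam}D/|z-y|)$, we have $V\le C_r\log(2/\omega)$. Also $V\ge c_r$ on the smaller neighborhood. The maximum principle on $D\setminus E$ gives $\log|\phi|\le(\log\delta)V/\max V$.

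(b) Use polar coordinates at the point. The relative volume of $E$ is a weighted average over rays of $\int_0^11_E\,Ms^{M-1}ds$. Each of these integrals is at most $M$ times the relative length of $E$ on the ray. ∎

### A.2 Identifiability

The proofs of Theorems 3.1 and 3.2 rest on two lemmas. The first is where the third point is used.

**Lemma A.4 (A dominant zero).** Let $w\in(0,1)^3$ with $\sum_i w_i=1$. There exist $a\in\mathbb C^3$, a neighborhood $\mathcal W$ of $w$ in $\{p\in\mathbb C^3:\sum_i p_i=1\}$, and holomorphic functions $z,B_1,B_2,\dots$ on $\mathcal W$ such that
$$\log\sum_{i=1}^3p_ie^{a_iy}=-\sum_{k\ge1}\frac{B_k(p)}k\Big(\frac y{z(p)}\Big)^k,\qquad |y|<|z(p)|.$$
The moduli of $z$ and of all the $B_k$ lie between two positive constants.

*Proof.* We take $a=(1,s,0)$ for a small complex $s$. Put $E_s(y)=w_1e^y+w_2e^{sy}+w_3$.

The zeros of $E_0$ are $\log\{(1-w_1)/w_1\}+(2j+1)\pi i$, $j\in\mathbb Z$, and all are simple. The two of least modulus satisfy $y_+-y_-=2\pi i$. By Rouché's theorem, for small $s$ they continue to holomorphic simple zeros $y_\pm(s)$ of $E_s$, and all other zeros have larger modulus.

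Write
$$\chi(y)=\log\frac{w_2e^y+w_3}{w_2+w_3}=qy+\gamma y^2+O(y^3),\qquad \gamma=\tfrac12q(1-q)>0.$$
The equation for the zeros is $y_\pm(s)=y_\pm+\chi(sy_\pm(s))$. Thus $(1-qs)y_\pm(s)=y_\pm\{1+\gamma s^2y_\pm+O(s^3)\}$, and
$$\frac{y_+(s)}{y_-(s)}=\frac{y_+}{y_-}\{1+2\pi i\gamma s^2+O(s^3)\}.$$
Since $|y_+|=|y_-|$, we have $|y_+(s)|<|y_-(s)|$ on a nonempty open set of small $s$.

Each Taylor coefficient of $\log E_s$ at $y=0$ is a polynomial in $s$. We claim that none of order $k\ge1$ vanishes identically. Let
$$\phi(y)=\log(w_1e^y+1-w_1)=\sum_{k\ge1}\phi_ky^k.$$
Then $\log E_s(y)=\chi(sy)+\phi(y-\chi(sy))$. The claim holds for $k=1,2$ because $\phi_1,\phi_2>0$. For $k\ge3$, the coefficient equals
$$\phi_k(1-qs)^k-(k-1)\gamma\phi_{k-1}s^2+O(s^3),$$
so it vanishes identically only if $\phi_k=\phi_{k-1}=0$.

The Bernoulli cumulants $\kappa_k(w_1)=k!\phi_k$ satisfy $\kappa_{k+1}=w_1(1-w_1)\kappa_k'$. By Rolle's theorem and induction, for $k\ge2$ the polynomial $\kappa_k$ has degree $k$ and $k$ distinct roots in $[0,1]$. Two consecutive cumulants therefore have no common root in $(0,1)$. This proves the claim.

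Choose $s$ in the open set above, avoiding the countably many roots of these coefficients. Fix $\varrho$ strictly between $|y_+(s)|$ and $|y_-(s)|$. For $p$ near $w$, the function $E(y)=\sum_i p_ie^{a_iy}$ has exactly one zero $z(p)$ in $|y|\le\varrho$. The function $\log\{E(y)/(1-y/z(p))\}$ is holomorphic and uniformly bounded on that disc. Cauchy's estimate gives the stated expansion with
$$B_k(p)=1+O\big(k|z(p)/\varrho|^k\big).$$
Thus $B_k\to1$ uniformly near $w$. Every $B_k(w)$ is nonzero, so shrinking $\mathcal W$ gives the uniform lower bound. ∎

**Lemma A.5 (Three points on a line).** Let $d=1$. Let $w_1,w_2,w_3\ge1/5$ sum to one, and put $\mu_t=\sum_iw_i\delta_{t_i}$. Then, uniformly in $w$,
$$\mathsf M(P,Q)\le C\sup_{t\in[-1,1]^3}\mathcal D_{\mu_t}(P,Q)^c .$$

*Proof.* By compactness, it suffices to treat weights in a small neighborhood of a fixed vector, with $a,z,B_k$ given by Lemma A.4. Put
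$$\delta=\sup_t\mathcal D_{\mu_t}(P,Q),\qquad m_k=\int x^kd\Gamma,\qquad H(r)=\sum_{k\ge1}\frac{|m_k|r^k}k .$$
Note that $|m_k|\le2R^k$.

*Step 1: from maps to values.* Define
$$S(t,P)=\min_{y\in\mathbb R^3}\Big\{\sum_iw_iy_i+\int\log\sum_iw_ie^{t_ix-y_i}\,dP(x)\Big\}.$$
The objective is convex, and (1) shows that $y_i=f_{\mu_t,P}(t_i)$ is a minimizer. This minimizer is smooth in $(t,P)$ by Lemma A.1. With $P_s=P+s\Gamma$, differentiation gives
$$\partial_{t_i}S(t,P)=w_iT_{\mu_t,P}(t_i),\qquad \partial_sS(t,P_s)=\int g_{\mu_t,P_s}\,d\Gamma. \tag{4}$$

The difference $\Phi(t)=S(t,Q)-S(t,P)$ vanishes at $0$. By (4), $|\Phi|\le\delta^{1/2}$ on $[-1,1]^3$, and $\Phi$ is bounded and holomorphic near this cube. Apply Lemma A.3(a) in each variable in turn. For a fixed $r_2\in(0,r_1)$, we obtain
$$\eta:=\sup\{|\Phi(t)|:t\in\mathbb C^3,\ \max_i|t_i|\le r_2\}\le C\delta^c. \tag{5}$$

*Step 2: the nonlinear remainder.* Let $\mathcal L(t)=\int g_{\mu_t,P}\,d\Gamma$. For $0<b\le\min\{1,1/(4R)\}$, let a superscript $b$ denote the image of a measure under $x\mapsto bx$. By (1), $g_{\mu_t,P}(x)=g_{\mu_{t/b},P^b}(bx)$. Hence (4) gives
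$$\Phi(t)-\mathcal L(t)=\int_0^1\!\!\int\big(g_{\mu_{t/b},P_s^b}-g_{\mu_{t/b},P^b}\big)\,d\Gamma^b\,ds.$$
This holds for small real $t$, and by analytic continuation whenever $\max_i|t_i|\le br_2$. By Lemma A.1, the right side has modulus at most $C\|\Gamma^b\|_*^2$.

Since $\Omega_2$ contains the unit disc, Cauchy's estimate gives $\|\Gamma^b\|_*\le\sum_k|m_k|b^k\le H(2b)$. Therefore, with $C$ independent of $b$,
$$|\Phi(t)-\mathcal L(t)|\le CH(2b)^2\qquad\text{if }\max_i|t_i|\le br_2. \tag{6}$$

*Step 3: the linear term.* Take $t=\tau a$ with $\tau\in\mathbb C$ small, and set $p_i(\tau)=w_ie^{-f_{\mu_t,P}(t_i)}$. These functions are bounded and holomorphic, with $p(0)=w$. Analytic continuation of (1) gives
$$\sum_ip_i(\tau)=1,\qquad g_{\mu_t,P}(x)=\log\sum_ip_i(\tau)e^{a_i\tau x}.$$

The map $\tau\mapsto\zeta=\tau/z(p(\tau))$ is bounded, and its derivative at zero is bounded away from zero. It therefore has a holomorphic inverse on a disc of fixed radius, with $|\tau|\le C|\zeta|$. In this variable, Lemma A.4 gives
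$$\mathcal L=-\sum_{k\ge1}\frac{m_k}k\,\zeta^k\tilde B_k(\zeta),\qquad \tilde B_k(\zeta)=B_k(p(\tau(\zeta))).$$

Write $\|\sum_l c_l\zeta^l\|_r=\sum_l|c_l|r^l$. Uniformly in $k$, we have $|\tilde B_k(0)|\ge c$ and $\|\tilde B_k-\tilde B_k(0)\|_r\le Cr$ for small $r$. The triangle inequality gives $\|\mathcal L\|_r\ge(c-Cr)H(r)$. Cauchy's estimate gives $\|\mathcal L\|_r\le2\sup_{|\zeta|\le2r}|\mathcal L|$. Thus, for all small $r$,
$$H(r)\le C\sup_{|\zeta|\le2r}|\mathcal L|. \tag{7}$$

*Step 4: absorbing the remainder.* There is a constant $A$ such that $|\zeta|\le2r$ implies $\max_i|t_i|\le Ar\,r_2$. Take $b=Ar$ in (6) and combine it with (7):
$$H(r)\le C\eta+CH(2Ar)^2,$$
where $C$ does not depend on $r$. By the Cauchy–Schwarz inequality,
$$H(2Ar)^2\le H(r)H(4A^2r)\le CrH(r).$$
Fixing $r$ small enough gives $H(r)\le C\eta$, and hence $|m_k|\le C\eta(2/r)^k$.

Take a geometric mean of this bound and $|m_k|\le2R^k$, with a small fixed weight on the former. It yields $|m_k|\le C\eta^c(2R)^k$ for all $k$. Now use (5). ∎

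**Proof of Theorem 3.2.** The upper bound follows from Lemma A.1 and (3).

For the lower bound, suppose that $\delta\le1$ and $\mathbb P(\mathcal D_N\le\delta)\ge\beta$. Fix $\mathbf u\in\mathbb B^N$. By Lemma A.3(b), some segment in $\mathbb B^N$ starting at $\mathbf u$ has $\mathcal D\le\delta$ on a fraction at least $\beta/(Nd)$ of its length. Parametrize the segment by $[0,1]$. Then $\mathcal D$ is bounded and holomorphic on a neighborhood of $[0,1]$ that does not depend on $N$. Lemma A.3(a) gives
$$\mathcal D_{\mu_{\mathbf u}}(P,Q)\le C\delta^{c/\log(N/\beta)}\qquad\text{for every }\mathbf u\in\mathbb B^N. \tag{8}$$

Split the $N$ indices into three groups, each of size at least $\lfloor N/3\rfloor\ge N/5$. For a unit vector $\theta$, place the $i$th group at $t_i\theta$. The coupling density then depends on $x$ only through $\theta\cdot x$. Consequently, $\theta\cdot T_{\mu_{\mathbf u},P}(t_i\theta)$ is the value at $t_i$ of the one-dimensional EOT map to the law of $\theta\cdot X$.

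Lemma A.5 and (8), applied for every $\theta$, give $\mathsf M\le C\delta^{c/\log(N/\beta)}$. Thus $\mathbb P(\mathcal D_N\le\delta)<\beta$ whenever $\delta<(c\mathsf M)^{C\log(N/\beta)}$. ∎

**Proof of Theorem 3.1.** Part (b) follows by letting $\beta\downarrow0$ in Theorem 3.2.

For (a), let $\bar x$ be the common mean. If $N=1$, both maps equal $\bar x$ at the reference point. If $N=2$, the reflection $(u,x)\mapsto(u_1+u_2-u,\,2\bar x-x)$ preserves the source, and it changes $u\cdot x$ only by a function of $u$ plus a function of $x$. It therefore takes the optimal coupling for $P$ to that for $Q$. Hence
$$T_{\mu_2,Q}(u_1)=2\bar x-T_{\mu_2,P}(u_2)=T_{\mu_2,P}(u_1),$$
because the two values of $T_{\mu_2,P}$ average to $\bar x$. The same holds at $u_2$. ∎

### A.3 Size, consistency and local power

**Lemma A.6 (A uniform power criterion).** For each $\beta\in(0,1)$ there is $C_\beta$ such that, for all large $n$ and all $N,P,Q$,
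$$\Pi_{n,N}(P,Q)<1-\beta\quad\Longrightarrow\quad\mathbb P\{\mathcal D_N(P,Q)\le C_\beta/n\}\ge\beta/2 .$$

*Proof.* By Lemma A.1 and (2), $\sqrt{\mathcal T}-\sqrt{r_{n,m}\mathcal D_N}$ has a uniformly bounded second moment. With $\bar\xi$ the mean of the multipliers,
$$\sqrt n(P_n^*-P_n)=\frac1{\bar\xi\sqrt n}\sum_i(\xi_i-1)(\delta_{X_i}-P_n). \tag{9}$$
Both multiplier means exceed $1/2$ with probability tending to one. By (9) and Lemma A.1, the conditional expectation of $\mathcal T^*$ on this event is bounded by a constant. The critical value is therefore bounded by a constant for large $n$. Chebyshev's inequality completes the proof. ∎

Write $\dot T_{\nu,P}$ for the derivative of $T_{\nu,P}$ in the target.

**Lemma A.7 (Limits along deterministic sources).** Run the test with deterministic sources $\nu_n\to\nu$ and targets $P^{(n)}\to P$, $Q^{(n)}\to Q$, all converging weakly, where $P$ is not a Dirac measure. Suppose that, for a continuous function $\Delta$,
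$$\big\|\sqrt{r_{n,m}}\,(T_{\nu_n,P^{(n)}}-T_{\nu_n,Q^{(n)}})-\Delta\big\|_{L^2(\nu_n)}\to0.$$
Then the rejection probability converges. Its limit is $\alpha$ if $\Delta=0$ in $L^2(\nu)$, and exceeds $\alpha$ otherwise.

*Proof.* The map $x\mapsto\delta_x\otimes\delta_x$ is continuous in trace norm on $\mathcal H$. Weak convergence of laws therefore implies trace-norm convergence of the covariance operators of $\delta_X$. The Lindeberg theorem in $\mathcal H$ shows that $\sqrt n(P_n-P^{(n)})$ and $\sqrt m(Q_m-Q^{(n)})$ converge to independent centered Gaussian elements $\mathbb W_P$ and $\mathbb W_Q$. By (9), the same theorem gives the same limits for their bootstrap versions, conditionally in probability.

Expand the maps to first order using Lemma A.1. The remainders are quadratic, uniformly in the source, and the derivative is continuous in both marginals. Hence $\mathcal T$ converges in law to $\|G+\Delta\|_{L^2(\nu)}^2$, and $\mathcal T^*$ converges conditionally to $\|G\|_{L^2(\nu)}^2$, where
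$$G=\sqrt{1-\lambda}\,\dot T_{\nu,P}[\mathbb W_P]-\sqrt\lambda\,\dot T_{\nu,Q}[\mathbb W_Q].$$
Since $\int T_{\nu,P}\,d\nu$ is the mean of $P$, the vector $\int G\,d\nu$ has covariance $(1-\lambda)\operatorname{Cov}(P)+\lambda\operatorname{Cov}(Q)\ne0$.

In an eigenbasis of the covariance of $G$,
$$\|G+\Delta\|^2=\sum_k(\sqrt{\omega_k}\,\eta_k+\Delta_k)^2,$$
with independent standard normal $\eta_k$ and some $\omega_k>0$. This law has no atoms. For $\Delta=0$, its distribution function is strictly increasing on $(0,\infty)$. The bootstrap quantile therefore converges to the corresponding null quantile, and the rejection probability converges.

A nonzero $\Delta_k$ makes its summand strictly stochastically larger. Under the null, the sum of the other terms has zero in its support. Together with strict monotonicity of the null distribution function, this gives the strict inequality. ∎

**Proof of Theorem 4.2.** Every subsequence has a further subsequence along which $N$ is constant or tends to infinity. Along it, $\mu_N$ converges almost surely to a limit $\nu$.

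For (a), pass to a further subsequence on which $n\mathcal D_N\to0$ almost surely. Apply Lemma A.7 with $\Delta=0$, conditionally on the reference points, and use dominated convergence.

For (b), we have $\mathcal D_N\to\mathcal D_\nu$ almost surely. If $\nu$ is finitely supported, this limit is positive by Theorem 3.1. If $\nu=\mathrm U_d$, it is positive by Ma, Liu and Zhuang (2026, Lemma 3.1), which states that $\mathcal D_\infty(P,Q)=0$ only when $P=Q$. Now apply Lemma A.6 for each $\beta$. ∎

**Proof of Theorem 4.3.** Put $\gamma=(h_P-h_Q)P\ne0$, which forces $P$ to be non-Dirac. Conditionally on the reference points, Lemma A.7 applies with $\Delta=\dot T_{\mu_N,P}[\gamma]$. It remains to show that $\|\Delta\|_{L^2(\mu_N)}^2>0$ almost surely.

This quantity is real analytic on $\mathbb B^N$. If it vanished with positive probability, it would vanish identically. Take the collinear configurations from the proof of Theorem 3.2, and project onto $\theta$. By (4), the function $\mathcal L(t)=\int g_{\mu_t,P}\,d\gamma$ would then have zero gradient, and $\mathcal L(0)=0$.

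The derivation of (7) applies to any finite signed measure on $\mathcal X$ of total mass zero. It would show that all moments of every projection of $\gamma$ vanish, contradicting $\gamma\ne0$. ∎

### A.4 Lower bounds for the separation rates

Recall that $P_0$ is uniform on $[-R',R']^d$.

**Lemma A.8 (Alternatives that cancel the poles).** Suppose that $\bar N\to\infty$, and let $k=\lceil4\log n/\log\log\bar N\rceil$. There are deterministic entire functions $V=V_n$, real on $\mathbb R^d$, with $|V-1|\le1/2$ on $\mathcal X$ and $|V|\le C^k$ on $\Omega_2$, that have the following property.

Let $\ell=\ell_n$ satisfy $|\ell|\le1$ and be orthogonal in $L^2(P_0)$ to all polynomials of degree less than $k$. Put $h=V\ell/4$, $\bar h=\int h\,dP_0$ and $Q^{(n)}=(1+h-\bar h)P_0$. Then $|\bar h|\le C/n$ and $\Pi_{n,N}(P_0,Q^{(n)})\to\alpha$.

*Proof.* Write $Z=Z_{\mathrm U_d,P_0}$ and $Z_N=Z_{\mu_N,P_0}$. By Lemma A.1 and (2), with probability tending to one,
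$$\sup_{\mathcal X}|Z-Z_N|\le\bar N^{-1/3}.$$
We work on this event. Let $j=\lceil4\log n/\log\bar N\rceil$, so that $k/j\asymp\log\bar N/\log\log\bar N\to\infty$. For every fixed $C$ and all large $n$,
$$(C\bar N^{-1/3})^j\le1/n,\qquad (Cj/k)^{k/2}\le1/n. \tag{10}$$

We have $|Z^{\pm j}|\le C^j$ on $\Omega_2$. By (P2), there is a real polynomial $p$ of degree at most $Cj$ such that $|Z^jp-1|\le1/2$ on $\mathcal X$. Set $V=Z^jp$. By (P1), both $p$ and $V$ are bounded by $C^j$ on $\Omega_2$.

For $v\in\mathbb B$, use the identity
$$\frac{e^{v\cdot x}Z^j}{Z_N}=e^{v\cdot x}\sum_{i=0}^{j-1}Z^{j-1-i}(Z-Z_N)^i+\frac{e^{v\cdot x}(Z-Z_N)^j}{Z_N}.$$
The last term is bounded by $C\bar N^{-j/3}$ on $\mathcal X$. The first is the Laplace transform of a signed measure on $j\mathbb B$ with total variation at most $2^j$. On $\mathcal X$, it differs from its Taylor polynomial of degree $\lfloor k/2\rfloor$ by at most
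$$2^j\sum_{l>k/2}\frac{(jR)^l}{l!}\le(Cj/k)^{k/2}.$$

Multiply the identity by $p\ell$ or by $x_ip\ell$, and integrate against $P_0$. The Taylor polynomial contributes nothing, since $k/2+Cj+1<k$. By (10), both integrals are $O(1/n)$, uniformly in $v$.

The same Taylor argument applied to $Z^j$ gives $\int qh\,dP_0=O(1/n)$ for every fixed polynomial $q$. Thus $|\bar h|\le C/n$ and $Q^{(n)}\to P_0$ weakly. For the pair $(P_0,Q^{(n)})$, we have shown that $\|\Lambda_{\mu_N}\|_{C^1(\mathbb B)}\le C/n$. Lemma A.2 and Theorem 4.2(a) complete the proof. ∎

**Proof of Theorem 4.4(a).** If the uniform bound failed, the ratio of $\rho_{n,N}$ to the claimed rate would tend to zero along a sequence on which either $N$ is a finite constant or $\bar N\to\infty$. We exclude both cases.

Put $\ell(x)=\sin\{(k+1)\arccos(x_1/R')\}$. By the orthogonality of the Chebyshev polynomials of the second kind, $\ell$ is orthogonal in $L^2(P_0)$ to all polynomials of degree less than $k$.

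If $\bar N\to\infty$, take $k$, $V$ and $Q^{(n)}$ from Lemma A.8. If $N$ is a finite constant, take $V=1$, $Q^{(n)}=(1+\ell/4)P_0$ and $k=\lceil C\log n\rceil$. For large $C$, (P2) gives $\|Q^{(n)}-P_0\|_*\le1/n$, so Lemma A.1 and Theorem 4.2(a) apply. In both cases the power tends to $\alpha<1-\beta$.

The function $\psi=k^{-1}(1-x_1^2/R'^2)\ell$ has a bounded Lipschitz constant on the cube. Since $V\ge1/2$,
$$\int\psi\,d(Q^{(n)}-P_0)\ge\frac1{8k}\int(1-x_1^2/R'^2)\ell^2\,dP_0-\frac C{nk}\ge\frac ck.$$
Hence $\rho_{n,N}\ge W_1(P_0,Q^{(n)})\ge c/k$ for large $n$. ∎

### A.5 Upper bounds for the separation rates

In the next two proofs, let $\Pi_{n,N}(P,Q)<1-\beta$. By Lemma A.6,
$$\mathbb P(\mathcal D_N\le C/n)\ge\beta/2. \tag{11}$$

**Proof of Theorem 4.4(b).** Theorem 3.2, with $\beta/4$ in place of $\beta$, and (11) give
$$(c\,\mathsf M)^{C\log N}\le C/n. \tag{12}$$
By (3) and $W_1\le2R$, we have $\log\{1/(c\mathsf M)\}\le C/W_1(P,Q)$. Taking logarithms in (12) gives the result. ∎

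**Proof of Theorem 4.4(c).** Put $L=\log n$ and $K=\lceil L\rceil$. We first find a source $\mu$ and an integer $j\asymp L/\log\bar N$ such that
$$\Big|\int e^{v\cdot x}Z_{\mu,P}(x)^{-j}d\Gamma(x)\Big|\le n^{-c}\qquad\text{for all }v\in j\mathbb B. \tag{13}$$
We then deduce the Wasserstein bound from (13).

*Step 1: from the reference points to the ball.* By (P1), we can take $\varrho=cK^{-2}$ so that the supremum on $\mathbb B$ of any $\mathbb R^d$-valued polynomial of degree at most $K$ is at most twice its supremum on any $2\varrho$-net.

Call a source regular if it gives mass at least $c\varrho^d$ to every ball of radius $\varrho$ centered in $\mathbb B$. We have $N\varrho^d\ge cL$. A Chernoff bound and a union bound over a $\varrho/2$-net show that $\mu_N$ is regular with probability tending to one.

Suppose that $\mu$ is regular and $\mathcal D_\mu\le C/n$. Each of these balls then contains a point of $\mathbb B$ where $|T_{\mu,P}-T_{\mu,Q}|\le CK^dn^{-1/2}$. Approximating the map difference by a polynomial of degree $K$, using (P2), shows that it is at most $n^{-c}$ on $\mathbb B$. By Lemma A.2,
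$$\sup_{\mathbb B}|\Lambda_\mu|\le n^{-c_1} \tag{14}$$
for some $c_1>0$. If $N\ge n^{c_1/3}$, this gives (13) with $j=1$. In Steps 2–4 we assume that $N<n^{c_1/3}$.

*Step 2: from an event to a cube of configurations.* Let $E$ be the set of $\mathbf u$ such that $\max_i|u_i|\le1-N^{-2}$ and $\mu_{\mathbf u}$ is regular and satisfies (14). By (11), $E$ has probability at least $\beta/4$ for large $n$.

Tile $\mathbb R^{Nd}$ by cubes of side $N^{-4}$. Those that meet $E$ lie in $\mathbb B^N$. Hence $E$ has relative volume at least $\beta/4$ in one of them, which we call $\mathcal C$.

Fix $v\in\mathbb B$ and $\mathbf u\in\mathcal C$. Take the segment from $\mathbf u$ given by Lemma A.3(b), parametrized by $[0,1]$. As a function of this parameter, $\Lambda(v)$ is bounded and holomorphic on a disc of radius $cN^4$. On $[0,1]$, it is therefore within $N^{-3J}$ of its Taylor polynomial of degree $J$ at zero. By (P4),
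$$|\Lambda_{\mu_{\mathbf u}}(v)|\le(16Nd/\beta)^J(n^{-c_1}+N^{-3J})\le N^{2J}(n^{-c_1}+N^{-3J}).$$
Choosing $J=\lfloor c_1L/(3\log N)\rfloor\ge1$ gives
$$\sup_{\mathbb B}|\Lambda_{\mu_{\mathbf u}}|\le n^{-c}\qquad\text{for all }\mathbf u\in\mathcal C. \tag{15}$$

*Step 3: from configurations to measures.* Let $\mathbf u^0$ be the center of $\mathcal C$, and set $\mu=\mu_{\mathbf u^0}$. Its atoms form a $2\varrho$-net of $\mathbb B$. Let $\mathcal V$ be the space of real polynomials of degree at most $K$ modulo constants, with norm $\sup_{\mathbb B}|\nabla p|$. Consider
$$\Psi(\mathbf y)=\mu_{\mathbf u^0+\mathbf y}-\mu\in\mathcal V^*,\qquad \|\mathbf y\|=\max_i|y_i|\le N^{-4}/2 .$$

The net property gives $N^{-1}\sum_i|\nabla p(u_i^0)|\ge\|p\|/(2N)$. By duality, every $e\in\mathcal V^*$ has a preimage under $\Psi'(0)$ of norm at most $2N\|e\|$. By (P1),
$$\|\Psi'(\mathbf y)-\Psi'(0)\|\le CK^2N^{-4}\le1/(4N).$$
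Following Graves (1950), repeatedly add such a preimage of the current residual. Each step at least halves the residual. This solves $\Psi(\mathbf y)=e$ with $\|\mathbf y\|\le4N\|e\|$ whenever $\|e\|\le N^{-6}$.

Consequently, every $\nu\in\mathcal P(\mathbb B)$ with $W_1(\nu,\mu)\le N^{-6}$ has the same moments up to degree $K$ as some $\mu_{\mathbf u}$ with $\mathbf u\in\mathcal C$. By (P2), $\|\nu-\mu_{\mathbf u}\|_*\le Ce^{-cK}$. Lemma A.1 and (15) give
$$\sup_{\mathbb B}|\Lambda_\nu|\le n^{-c}\qquad\text{whenever }W_1(\nu,\mu)\le N^{-6}. \tag{16}$$

*Step 4: adding an atom.* Write $f=f_{\mu,P}$ and $Z=Z_{\mu,P}$. For $v\in\mathbb B$ and $0\le s\le N^{-7}$, set
$$Z_s=\frac{Z+se^{v\cdot x}}{1+s},\qquad e^{f_s(u)}=\int\frac{e^{u\cdot x}}{Z_s(x)}\,dP(x),\qquad \nu_s=e^{f_s}\,\frac{e^{-f}\mu+s\delta_v}{1+s}.$$
Then $\nu_s$ is a probability measure, $(f_s,\log Z_s)$ solves (1) for $(\nu_s,P)$, and $W_1(\nu_s,\mu)\le Cs$. By (16), the function
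$$\frac{\Lambda_{\nu_s}(v)}{1+s}=\int\frac{e^{v\cdot x}}{Z+se^{v\cdot x}}\,d\Gamma=\sum_{j\ge1}(-s)^{j-1}\int e^{jv\cdot x}Z^{-j}\,d\Gamma$$
has modulus at most $n^{-c}$ on $[0,N^{-7}]$. It is also bounded and holomorphic on a fixed disc about zero.

After rescaling, Lemma A.3(a) bounds it by $n^{-c_2}$ for complex $|s|\le N^{-7}$. Cauchy's estimate now gives (13) with $j=1+\lfloor c_2L/(14\log N)\rfloor$.

*Step 5: from (13) to the Wasserstein distance.* Let $F(v)$ be the integral in (13), regarded as an entire function. Put
$$b=c_3L/\log\log\bar N,\qquad k=\lceil C_3b\rceil,$$
where $C_3\ge\max(2,4eR)$ and $c_3>0$ are chosen below. Since $\bar N\to\infty$, we have $j=o(b)$, $b=o(L)$ and $b/j=o(\log\bar N)$.

For complex $|v|\le2b$, the Taylor polynomial $F_k$ of degree $k$ satisfies
$$|F(v)-F_k(v)|\le2e^{jR}(eR|v|/k)^k.$$
Bound $F_k$ on $j\mathbb B$ using (13), and apply (P1) to $F_k(j\,\cdot)$. For complex $|v|\le2b$ and large $n$, this gives
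$$\begin{aligned}|F(v)|&\le(Cb/j)^k\big\{n^{-c}+2e^{jR}(eRj/k)^k\big\}+2e^{jR}(2eRb/k)^k\\&\le(\log\bar N)^kn^{-c}+4e^{jR}(C/C_3)^k,\end{aligned}$$
with $c,C$ independent of $c_3,C_3$. Choose $C_3\ge eC$, and then choose $c_3$ so small that $(\log\bar N)^k\le n^{c/2}$. For large $n$, we obtain $|F(v)|\le e^{-b}$ whenever $|v|\le2b$.

The function $Z_{\mu,P}^j$ is the Laplace transform of a probability measure $\sigma$ on $j\mathbb B$. Hence, for real $|\xi|\le b$,
$$\Big|\int e^{i\xi\cdot x}d\Gamma(x)\Big|=\Big|\int F(i\xi+v)\,d\sigma(v)\Big|\le e^{-b}.$$

Let $\psi$ be 1-Lipschitz on $\mathcal X$ with $\psi(0)=0$. Extend it to a $C$-Lipschitz function supported in $2\mathcal X$. Convolve it, at scale $1/b$, with a fixed Schwartz function of integral one whose Fourier transform is supported in $\mathbb B$. This changes $\psi$ by at most $C/b$. By Fourier inversion, the convolution has $\Gamma$-integral at most $Cb^de^{-b}$ in modulus. Therefore
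$$W_1(P,Q)\le C/b\le C\log\log\bar N/\log n.\qquad∎$$

**Proof of Corollary 4.5.** Let $P,Q\in\mathcal F$ have densities $p,q$. By (3),
$$\|P-Q\|_{\mathrm{TV}}^2\le\int(q-p)^2dP_0=\int(q-p)\,d\Gamma\le4\|\Gamma\|_*\le C\,\mathsf M^c .$$
For fixed $N$, the upper bound now follows from (12).

For the lower bound, apply Lemma A.8 with $\ell=A^{-k}L_k(x_1/R')$, where $L_k$ is the Legendre polynomial. By (P1), a large fixed $A$ makes $|h|\le1/2$ on $\Omega_2$, so that $Q^{(n)}\in\mathcal F$. On $[-1,1]$, $|L_k|\le1$ and $L_k^2$ has mean $1/(2k+1)$. Since $k=o(\log n)$,
$$\|Q^{(n)}-P_0\|_{\mathrm{TV}}\ge\frac{cA^{-k}}{2k+1}-\frac Cn=n^{-o(1)}.$$
The power against this pair tends to $\alpha<1-\beta$. ∎

## Appendix B: Holomorphic dependence of the Schrödinger potentials

We adapt the implicit-function argument of Carlier and Laborde (2020) and Carlier, Chizat and Laborde (2024) to spaces of holomorphic functions.

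**Proof of Lemma A.1.** Let $\mathcal K=\mathcal P(\mathbb B)\times\mathcal P(\mathcal X)$. The distances given by $\|\cdot\|_*$ are bounded by $CW_1$ and separate measures. Thus $\mathcal K$ is norm compact, and its norm topology is that of weak convergence.

We have $|\operatorname{Im}(u\cdot x)|\le1$ on $\Omega_1\times\mathcal X$ and on $\mathbb B\times\Omega_2$. The integrals in (1) are therefore bounded on $\Omega_1$ and $\Omega_2$, respectively, with real parts bounded away from zero. Hence $(f,g)$ is bounded in $\mathcal A_1\times\mathcal A_2$, uniformly on $\mathcal K$.

The entire functions $e^f$ and $e^g$ are locally bounded, uniformly on $\mathcal K$. Montel's theorem and uniqueness in (1) show that $(f,g)$ is continuous, and hence uniformly continuous, on $\mathcal K$.

For functionals $\mu\in\mathcal A_1^*$ and $P\in\mathcal A_2^*$, define
$$F(g;P)(u)=\log P\big(e^{u\cdot(\cdot)-g}\big),\qquad G(f;\mu)(x)=\log\mu\big(e^{(\cdot)\cdot x-f}\big)-\log\mu(e^{-f}).$$
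These maps are compositions of bounded bilinear maps with the exponential and the principal logarithm. Consequently, $(g,\mu,P)\mapsto G(F(g;P);\mu)$ is bounded and holomorphic on a ball of fixed radius about each solution over $\mathcal K$. The potential $g_{\mu,P}$ is a fixed point of this map.

Let $k(u,x)=e^{u\cdot x-f(u)-g(x)}$. The derivative in $g$ at the fixed point is $M\phi=M_0\phi-(M_0\phi)(0)$, where
$$M_0\phi(x)=\iint k(u,x)k(u,y)\phi(y)\,dP(y)\,d\mu(u).$$
On $\mathcal X$, the operator $M_0$ is Markov and has a $P$-density bounded below by some $c>0$. Moreover, $M$ annihilates constants. Therefore
$$\operatorname{osc}_{\mathcal X}M\phi\le(1-c)\operatorname{osc}_{\mathcal X}\phi,\qquad \|M\phi\|_{\mathcal A_2}\le C\operatorname{osc}_{\mathcal X}\phi .$$
The Neumann series shows that $I-M$ has a uniformly bounded inverse on $\mathcal A_2$.

The holomorphic implicit function theorem now gives a bounded local solution about each point of $\mathcal K$, with uniform radii of existence and uniqueness. By uniform continuity on $\mathcal K$, these solutions agree on overlaps, and agree with the true potentials on $\mathcal K$, once the radius is reduced. They therefore define one bounded holomorphic map on a uniform neighborhood of $\mathcal K$, with $f=F(g;P)$. Halving the radius and applying Cauchy's estimates bounds the first two derivatives. ∎
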